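# Stability and an Exact Convergence Criterion for the Gao–Liao Neural Network on Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**— The Gao–Liao neural network for generally constrained variational inequalities is known to converge when the mapping is cocoercive on the equation set and a design parameter is less than four times the cocoercivity modulus. We determine the behavior of the same network for every positive value of the parameter. We assume that the mapping is monotone and the inequality constraints are concave on the equation set, that the mapping and the constraint gradients are locally Lipschitz there, and that a Karush–Kuhn–Tucker (KKT) point exists. The network is then Lyapunov stable, each trajectory is asymptotic to an equilibrium plus finitely many undamped harmonics, and the time average of the output converges to an exact solution. All trajectories converge if and only if the problem has no *vortex*, a feasible disc on which the KKT conditions hold up to a rotation term. This criterion does not involve the parameter. In the cocoercive case the parameter restriction disappears, and the residual is $o(t^{-1/2})$. As an application, the network solves almost every nonsquare matrix game, although the mapping is skew-symmetric.

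**Index Terms**— Convergence criterion, Lyapunov stability, monotone mapping, neural network, variational inequality.

## I. INTRODUCTION

The subject of this paper is the problem of finding $u^*\in C$ with
$$(u-u^*)^TF(u^*)\ge 0\qquad\forall u\in C, \tag{1}$$
where
$$C=\{u\in\Omega\mid g(u)\ge0,\ Du=d\}.$$
Here $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex, $D\in\mathbb R^{p\times n}$ has rank $p<n$, and $g=(g_1,\dots,g_m)^T$. The cases $m=0$ and $p=0$ are allowed. Monotonicity of $F$ and concavity of $g$ will be required only on the equation set $\mathcal D=\{u\mid Du=d\}$.

Convex programs, complementarity problems and zero-sum games all take the form (1). A neural network for (1) is an autonomous differential equation, built from simple projections and evaluations of the data, whose equilibria yield solutions.

The oldest case is $m=p=0$, with the projection network $\dot u=P_\Omega(u-\alpha F(u))-u$ of [2]. For monotone $F$, Liang [3] proved that trajectories starting in $\Omega$ are bounded, showed that they can cycle, and obtained convergence under strict monotonicity. Xia [4] gave further stability and convergence conditions. The standard energy in this setting comes from the regularized gap function of Fukushima [5].

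Projecting onto the full set $C$ is usually expensive, so later networks treat the constraints separately. Equality constraints are handled in [6] and, for quadratic minimax problems, in [7]. Gao and Liao [1] handled all the constraints in (1) with $m+n$ states and one evaluation of $F$. Their main theorem [1, Th. 1] gives stability and convergence when the component of $F$ parallel to $\mathcal D$ is cocoercive with modulus $\gamma$ and the design parameter satisfies $\alpha<4\gamma$. The same threshold appears for forward–backward dynamics [8]. It also appears in the enlarged step-size range [9] for Davis–Yin splitting [10], of which the Gao–Liao network with $m=0$ is a continuous-time instance. Cocoercivity can be avoided by changing the scheme, for example through a second or a reflected evaluation of $F$ [11]–[13]. The step is then limited by a Lipschitz constant.

When convergence fails, much is known for flows that do not increase the distance between trajectories. Dafermos and Slemrod [14] showed that such flows are isometric on their limit sets. Holding and Lestas [15] showed that the limiting solutions of the discontinuous subgradient saddle-point dynamics solve linear equations, and derived convergence criteria. The Gao–Liao network can increase distances (Remark 2), so these results do not apply to it.

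We leave the network of [1] unchanged and prove the following, under the Assumptions below and for every $\alpha>0$.

1) The network is Lyapunov stable. Every trajectory approaches an equilibrium plus a finite sum of harmonics, and the averaged output converges to a solution of (1) (Theorem 1).
2) A geometric condition that does not involve $\alpha$ is necessary and sufficient for all trajectories to converge (Theorem 2). It holds for all monotone plus mappings, so [1, Th. 1] is true without the restriction $\alpha<4\gamma$ (Corollary 1).
3) The averaged output has gap (on bounded sets) and constraint violation $O(1/t)$. For the sum of a convex gradient and a cocoercive mapping, the residual of the trajectory itself is $o(t^{-1/2})$ (Theorem 3).

To our knowledge, the asymptotic description in 1) and the criterion in 2) are new even when $m=p=0$.

We write $\|\cdot\|$ for the Euclidean norm, $\lambda^+$ for the componentwise positive part, and $g'(u)=[\nabla g_1(u),\dots,\nabla g_m(u)]$. For a closed convex set $K$, $P_K$ is the projection and $N_K$ the normal cone, so that $y=P_K(\zeta)$ if and only if $\zeta-y\in N_K(y)$. The range of $D^T$ is denoted by $\mathcal N$, and
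$$P=I-D^T(DD^T)^{-1}D,\qquad s=D^T(DD^T)^{-1}d. \tag{2}$$
Thus $P$ is the orthogonal projector onto $\ker D$, and $Px+s$ is the projection of $x$ onto $\mathcal D$. If $p=0$, then $P=I$ and $s=0$.

*Definition 1:* Let $\Delta u=u_1-u_2$ and $\Delta G=G(u_1)-G(u_2)$, with $u_1,u_2$ ranging over a set. On that set, the mapping $G$ is

1) *monotone* if $\Delta u^T\Delta G\ge0$;
2) *monotone plus* if it is monotone and $\Delta u^T\Delta G=0$ implies $\Delta G=0$;
3) *cocoercive* with modulus $\gamma>0$ if $\Delta u^T\Delta G\ge\gamma\|\Delta G\|^2$.

*Definition 2:* A point $(u,\ell,w)\in C\times\mathbb R^m_+\times\mathcal N$ is a *KKT triple* for a mapping $G$ if
$$\ell^Tg(u)=0,\qquad -P[G(u)-g'(u)\ell]-w\in N_\Omega(u). \tag{3}$$

These are the usual KKT conditions, with the equality multiplier $\mu$ replaced by $w=(I-P)[G(u)-g'(u)\ell]-D^T\mu$.

*Assumptions:* The following hold throughout.

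1) $F$ is monotone on $\mathcal D$, and $PF$ is locally Lipschitz on $\mathcal D$.
2) Each $g_i$ is concave on $\mathcal D$ and continuously differentiable near $\mathcal D$, and $g'$ is locally Lipschitz on $\mathcal D$.
3) There is a KKT triple for $F$.

The hypotheses of [1, Th. 1] imply all three. Indeed, cocoercivity of $PF$ on $\mathcal D$ gives 1), condition 2) is assumed there, and solvability together with the Slater condition gives 3).

Section II recalls the network and lifts it to a larger system. Section III states the results, Section IV works out two examples, and Section V concludes. The proofs are in the Appendix.

## II. NEURAL NETWORK MODEL

Let $z=(x,\lambda)\in\mathbb R^n\times\mathbb R^m$ and $\alpha,\rho>0$. With
$$\tilde\lambda=[\lambda-g(u)]^+,\qquad H=P[\alpha F(u)-g'(u)\tilde\lambda],$$
the network of [1] reads as follows.

*State Equation:*
$$\frac{d}{dt}\begin{pmatrix}x\\ \lambda\end{pmatrix}=-\rho\begin{pmatrix}2[u-P_\Omega(2u-x-H)]\\ \lambda-\tilde\lambda\end{pmatrix} \tag{4}$$

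*Output Equation:*
$$u=Px+s. \tag{5}$$

The next statement is essentially [1, Lemma 1].

*Lemma 1:* A point $(x,\lambda)$ is an equilibrium of (4) if and only if $(u,\lambda/\alpha,(x-u)/\alpha)$ is a KKT triple for $F$. If $(u,\ell,w)$ is a KKT triple for $G$, then $(\hat u-u)^TG(u)\ge0$ for all $\hat u\in C$.

*Proof:* See the Appendix.

Our analysis rests on the observation that (4) is a linear image of a classical projection network
$$\dot\xi=P_K(\xi-T(\xi))-\xi \tag{6}$$
with a monotone mapping $T$. Let $X=\mathbb R^n\times\mathcal N\times\mathbb R^m$, with elements $\xi=(v,q,\lambda)$, inner product
$$\langle\xi_1,\xi_2\rangle=v_1^Tv_2+q_1^Tq_2+2\lambda_1^T\lambda_2,$$
and norm $|\cdot|$. For $\xi\in X$ put $u=Pv+s$, define $\tilde\lambda$ and $H$ as above, and let
$$e=v-u\in\mathcal N,\qquad r=\lambda-\tilde\lambda.$$
Set
$$K=\Omega\times\mathcal N\times\mathbb R^m,\qquad T(\xi)=\big(H+q+2e,\ -e,\ r/2\big). \tag{7}$$

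*Lemma 2:* Let $K$ and $T$ be given by (7).

1) $T$ is locally Lipschitz and monotone on $X$. More precisely, with $\Delta$ denoting the difference of values at two points,
$$\langle\Delta T,\Delta\xi\rangle\ge\alpha\,\Delta u^T\Delta F+2\|\Delta e\|^2+\|\Delta r\|^2. \tag{8}$$
2) If $\xi(t)$ solves (6), then $z=(v+q,\lambda)$ solves (4) with $\rho=1/2$, and its output is $Pv+s$.
3) Each $z=(x,\lambda)$ is the image of $\xi=(u,x-u,\lambda)$, where $u=Px+s$. This $\xi$ is an equilibrium of (6) if and only if $z$ is an equilibrium of (4).

*Proof:* See the Appendix.

*Remark 1:* The constraint terms in (7) are the partial gradients of an augmented Lagrangian of Rockafellar's type [16]. The extra state $q$ is used only in the proofs, so the circuit and its complexity remain those of [1].

Table I compares the closest earlier results with ours.

**TABLE I. Hypotheses and conclusions of related results**

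| Result | Dynamics | Main hypothesis | Conclusion |
|---|---|---|---|
| [3] | projection network, $m=p=0$, start in $\Omega$ | $F$ monotone | boundedness; convergence if $F$ is strictly monotone |
| [15] | discontinuous subgradient flow | $C^2$ concave–convex function | limiting solutions solve linear equations |
| [1, Th. 1] | (4), $\alpha<4\gamma$ | $PF$ cocoercive | stability and convergence |
| Theorems 1, 2 | (4), every $\alpha>0$ | $F$ monotone, $PF$ locally Lipschitz | stability, asymptotic form, convergence in mean, exact convergence criterion |

## III. STABILITY ANALYSIS

We first establish two lemmas on (6). In both, $X$ is any finite-dimensional inner product space, $K\subseteq X$ is closed and convex, $T:X\to X$ is monotone and locally Lipschitz, and (6) has an equilibrium. For $\xi\in X$ put
$$y=P_K(\xi-T(\xi)),\qquad \nu=\xi-T(\xi)-y\in N_K(y),\qquad \delta=\langle\nu,y-\xi\rangle .$$

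*Lemma 3:* Let $\xi(t)$ be a solution of (6) with any initial point.

1) $\xi(t)$ exists and is bounded on $[0,\infty)$. Every equilibrium $\xi^*$ is Lyapunov stable, and $\langle T(\xi)-T(\xi^*),\xi-\xi^*\rangle$ is integrable on $[0,\infty)$.
2) There is $M\ge0$ such that $\beta(t)=\delta(t)+M\exp(-t)$ is nonnegative and integrable, and $\Phi=\frac12|\dot\xi|^2+\beta$ is nonincreasing.
3) With $\varepsilon(t)=4\int_t^\infty\beta$, for all $t'\ge t\ge0$ and $\sigma\ge0$,
$$|\xi(t'+\sigma)-\xi(t+\sigma)|^2\le|\xi(t')-\xi(t)|^2+\varepsilon(t). \tag{9}$$

*Proof:* See the Appendix.

*Remark 2:* Part 1) follows the gap function technique of [4], [5]. The step that goes further is (9), which says that each trajectory is an almost nonexpansive curve in the sense of Djafari Rouhani [17]. The flow itself need not be nonexpansive, however small $\alpha$ is. For example, take $m=p=0$, $\Omega=\mathbb R\times\mathbb R_+$ and $F(u)=(u_2,-u_1)^T$. The origin is an equilibrium of (4), but $d\|u\|^2/dt=4\rho>0$ at $u=(-2/\alpha,1)^T$.

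*Lemma 4:* For each solution $\xi(t)$ of (6) there is a solution
$$\eta(t)=\xi^*+\sum_{j=1}^k(\mathbf a_j\cos\omega_jt+\mathbf b_j\sin\omega_jt),\qquad k\ge0, \tag{10}$$
such that $\xi(t)-\eta(t)\to0$. Here $\xi^*$ is an equilibrium, the $\omega_j>0$ are distinct, and the $2k$ vectors $\mathbf a_j,\mathbf b_j$ are mutually orthogonal with $|\mathbf a_j|=|\mathbf b_j|>0$. Moreover, the following hold.

1) $\eta(t)\in K$, and every continuous function on $X$ that is absolutely integrable along $\xi$ vanishes along $\eta$.
2) If $k\ge1$ and $\sigma^2+\tau^2\le1/4$, then $\zeta=\xi^*+\sigma\mathbf a_1+\tau\mathbf b_1$ lies in $K$ and
$$-T(\zeta)-\omega_1(\sigma\mathbf b_1-\tau\mathbf a_1)\in N_K(\zeta). \tag{11}$$

*Proof:* See the Appendix.

### A. Monotone Mappings

The following object turns out to be the only obstruction to convergence.

*Definition 3:* Let $a,b\in\mathbb R^n$ be orthonormal, let $J=ba^T-ab^T$, and let $R>0$. The disc
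$$\mathcal V=\{c+\sigma a+\tau b\mid\sigma^2+\tau^2\le R^2\}$$
is a *vortex* of (1) with center $c$ if there are $\omega>0$, $\ell$ and $w$ such that, for every $u\in\mathcal V$, $(u,\ell,w)$ is a KKT triple for the mapping $F+\omega J(\cdot-c)$.

The same pair $(\ell,w)$ must serve for the whole disc. The definition involves neither $\alpha$ nor $\rho$. Since $\mathcal V\subseteq C$, we have $a,b\in\ker D$ and $PJ=J$. By Lemma 1, the center solves (1).

**Theorem 1:** Let Assumptions 1)–3) hold, and let $\alpha,\rho>0$ be arbitrary.

1) Every initial point in $\mathbb R^{n+m}$ gives a unique trajectory of (4), which is defined and bounded on $[0,\infty)$. Every equilibrium is Lyapunov stable.
2) For each trajectory there are an equilibrium $(x^*,\lambda^*)$ and a function
$$h(t)=\sum_{j=1}^k(a_j\cos\omega_jt+b_j\sin\omega_jt),\qquad 0\le 2k\le n-p,$$
such that, with $u^*=Px^*+s$,
$$x(t)-x^*-h(t)\to0,\qquad u(t)-u^*-h(t)\to0,\qquad\lambda(t)\to\lambda^*. \tag{12}$$
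The $\omega_j>0$ are distinct, and the vectors $a_j,b_j\in\ker D$ are mutually orthogonal with $\|a_j\|=\|b_j\|>0$. The curve $u^*+h(t)$ lies in $C$. If $k\ge1$, then $u^*$ is the center of a vortex.
3) The averaged output $\bar u(t)=t^{-1}\int_0^tu(\sigma)\,d\sigma$ converges to $u^*$, which solves (1).

*Proof:* See the Appendix.

**Theorem 2:** Under Assumptions 1)–3), the following are equivalent.

1) For some $\alpha,\rho>0$, every trajectory of (4) converges.
2) For all $\alpha,\rho>0$, every trajectory of (4) converges to an equilibrium, and its output converges to a solution of (1).
3) Problem (1) has no vortex.

If a vortex exists, then for all $\alpha,\rho>0$ there are nonconstant periodic orbits arbitrarily close to some equilibrium.

*Proof:* See the Appendix.

For $c\in C$, let $L(c)$ be the subspace of vectors $v$ such that $c\pm\epsilon v\in C$ for some $\epsilon>0$. It is the direction space of the smallest face of $C$ containing $c$. Let $\Pi_c$ be the orthogonal projector onto $L(c)$.

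**Corollary 1:** Under Assumptions 1)–3), each of the following conditions implies statement 2) of Theorem 2.

1) $PF$ is monotone plus on $C$. This includes cocoercive $PF$ and strictly monotone $F$.
2) There is a solution $u^\circ$ such that every $u\in C$ with $(u-u^\circ)^TF(u)=0$ is a solution.
3) At each solution $c$, either $\dim L(c)\le1$, or $F$ is differentiable at $c$ and $\Pi_c\nabla F(c)\Pi_c$ has no nonzero purely imaginary eigenvalue.

If, in addition, the equilibrium is unique, it is globally asymptotically stable.

*Proof:* See the Appendix.

*Remark 3:* Theorem 1.1) and Corollary 1.1) contain [1, Th. 1]. They show that one may always take $\alpha=1$ without estimating $\gamma$. Condition 2) is taken from [1, Th. 2], which treats a variant of (4) and requires $\Omega=\mathbb R^n$.

### B. Convergence Rates

By Lemma 1, $\|\dot z\|$ is a residual for the KKT conditions.

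**Theorem 3:** Let Assumptions 1)–3) hold, let $\alpha,\rho>0$ be arbitrary, and fix a trajectory of (4).

1) There is a constant $M_1$ such that, for all $t>0$, $\hat u\in C$ and $1\le i\le m$,
$$(\bar u(t)-\hat u)^TF(\hat u)\le\frac{M_1(1+\|\hat u\|^2)}{t},\qquad \operatorname{dist}(\bar u(t),\Omega)\le\frac{M_1}t,\qquad g_i(\bar u(t))\ge-\frac{M_1}t.$$
2) Suppose also that $PF=P\nabla f+PF_0$ on $\mathcal D$, where $f$ is continuously differentiable near $\mathcal D$ and convex on $\mathcal D$, and $PF_0$ is cocoercive on each bounded subset of $\mathcal D$. Then $z(t)$ converges to an equilibrium and $\|\dot z(t)\|=o(t^{-1/2})$.

*Proof:* See the Appendix.

## IV. ILLUSTRATIVE EXAMPLES

Both examples are treated analytically. The first shows that Theorem 2 decides cases that the Jacobian at the solution cannot distinguish.

*Example 1:* Let $\Omega=[-1,1]^3$, $\mathcal D=\{u\mid u_3=u_1+u_2\}$, $g(u)=1-u_1^2-u_2^2$, and
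$$F(u)=\big(u_2+[(u_1-\kappa)^+]^3,\ -u_1,\ 0\big)^T,\qquad\kappa\ge0.$$
The Assumptions hold, with the KKT triple $(0,0,0)$. Since $\ker D$ is spanned by $(1,0,1)^T$ and $(0,1,1)^T$, the only zero of $PF$ on $\mathcal D$ is the origin. The origin is relatively interior to $C$ and the solution set is convex, so the origin is the only solution. Because $u^TF(u)=0$ whenever $u_1\le0$, $PF$ is not monotone plus, and hence not cocoercive.

A small disc in $\mathcal D$ around the origin meets neither the boundary of $\Omega$ nor the set $g=0$. It is therefore a vortex exactly when $PF$ coincides on it with a nonzero skew linear map of $\ker D$. This is so if $\kappa>0$. It is not so if $\kappa=0$, since $(1,0,1)F(u)$ is then not linear near the origin.

Thus, for every $\alpha$, all trajectories converge when $\kappa=0$, whereas periodic orbits exist when $\kappa>0$. In both cases the network is stable and $\bar u(t)\to0$.

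*Example 2:* For a matrix game $A\in\mathbb R^{n_1\times n_2}$, let
$$u=(u^1,u^2),\qquad F(u)=(Au^2,-A^Tu^1),\qquad\Omega=\mathbb R_+^{n_1+n_2},\qquad m=0,$$
with the equality constraints $\mathbf 1^Tu^1=\mathbf 1^Tu^2=1$. The Assumptions hold by linear programming duality. Here $F$ is skew, and $P$ subtracts the mean of each block.

We claim that *if $n_1\ne n_2$, then for Lebesgue-almost every $A$, all trajectories of (4) converge for all $\alpha,\rho>0$.*

By symmetry, let $n_1>n_2$. Suppose that there is a vortex with center $c=(c^1,c^2)$, and let $I_1,I_2$ be the supports of $c^1,c^2$. The complex vector $\zeta=(\zeta^1,\zeta^2)=a+\mathrm ib$ vanishes off these supports, has zero block sums, and satisfies $J\zeta=-\mathrm i\zeta$.

For $u\in\mathcal V$ near $c$, (3) shows that $PF(u)+\omega J(u-c)+w$ vanishes on the supports. By linearity, so does $PF(\zeta)-\mathrm i\omega\zeta$. Summing its entries over $I_1$ gives
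$$\frac1{|I_1|}\sum_{j\in I_1}(A\zeta^2)_j=\frac1{n_1}\sum_{j=1}^{n_1}(A\zeta^2)_j. \tag{13}$$
Let $B$ be the submatrix $A_{I_1I_2}$ with its row and column means removed. Restricting $\zeta^1,\zeta^2$ to the supports, we also get $B\zeta^2=\mathrm i\omega\zeta^1$ and $-B^T\zeta^1=\mathrm i\omega\zeta^2$. Hence $\zeta^2\neq0$ and $B^TB\zeta^2=\omega^2\zeta^2$.

If $I_1$ contains all rows, then $Ac^2$ is a multiple of $\mathbf 1$. The $n_1\times(n_2+1)$ matrix $[A,\mathbf 1]$ then has dependent columns, which happens only on a null set.

Otherwise, fix $I_1$ and $I_2$. For almost every $A_{I_1I_2}$, the nonzero singular values of $B$ are simple. So $\zeta^2$ is a multiple of one of finitely many nonzero real vectors determined by $A_{I_1I_2}$. For each of these, (13) is a nontrivial affine equation in the rows outside $I_1$. Fubini's theorem and a union over the finitely many supports show that vortices occur only on a null set. The claim follows from Theorem 2.

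For instance, let $A$ have rows $(1,-1)$, $(-1,1)$ and $(2,1)$. The unique solution is $c^1=(\frac12,\frac12,0)$, $c^2=(\frac12,\frac12)$. Then $A\zeta^2$ is a nonzero multiple of $(2,-2,1)$, so (13) fails and (4) converges.

By contrast, the classical network that projects exactly onto $C$ has periodic orbits for this game. To see this, take $\Omega=C$ and $p=0$. A small disc around $c$ with $a=(1,-1,0,0,0)/\sqrt2$ and $b=(0,0,0,1,-1)/\sqrt2$ is then a vortex with $\omega=2$. Splitting the projection therefore supplies damping that the exact projection lacks.

## V. CONCLUSION

For monotone problems with locally Lipschitz data and a KKT point, the Gao–Liao network is stable for every value of its design parameter, and its averaged output converges to a solution. All of its trajectories converge exactly when there is no vortex. Neither cocoercivity nor the bound $\alpha<4\gamma$ is needed, and within this class of problems the convergence condition cannot be weakened.

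The results concern continuous time and finite dimension. Discretizations, and mappings that are only continuous or are set-valued, are not covered.

## APPENDIX

Changing $\rho$ only rescales time, so we take $\rho=1/2$ in all proofs.

*Proof of Lemma 1:* The equation $\lambda=\tilde\lambda$ is equivalent to $\lambda\ge0$, $g(u)\ge0$ and $\lambda^Tg(u)=0$. The equation $u=P_\Omega(2u-x-H)$ is equivalent to $u\in\Omega$ and $-H-(x-u)\in N_\Omega(u)$. Since $u\in\mathcal D$ and $x-u\in\mathcal N$, the first claim follows.

For $\hat u\in C$ we have $\hat u-u\in\ker D$. Thus (3) and concavity give
$$(\hat u-u)^TG(u)\ge(\hat u-u)^Tg'(u)\ell\ge\ell^T[g(\hat u)-g(u)]\ge0. \qquad\blacksquare$$

*Proof of Lemma 2:* 1) Local Lipschitz continuity follows from the Assumptions, because $u\in\mathcal D$. We have $\Delta v=\Delta u+\Delta e$, where $\Delta u,\Delta H\in\ker D$ and $\Delta e,\Delta q\in\mathcal N$. The terms $\Delta q^T\Delta e$ cancel, leaving
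$$\langle\Delta T,\Delta\xi\rangle=\alpha\Delta u^T\Delta F-\Delta u^T\Delta(g'\tilde\lambda)+2\|\Delta e\|^2+\Delta r^T\Delta\lambda.$$
Index the two points by 1 and 2. By concavity and $\tilde\lambda_1\ge0$,
$$(u_2-u_1)^Tg'(u_1)\tilde\lambda_1\ge\tilde\lambda_1^T[g(u_2)-g(u_1)].$$
Adding the same inequality with the indices exchanged gives $-\Delta u^T\Delta(g'\tilde\lambda)\ge-\Delta\tilde\lambda^T\Delta g$.

Next, $g(u)=r+\chi$, where $\chi=[g(u)-\lambda]^+$ satisfies $\chi^T\tilde\lambda=0$. Hence
$$-\Delta\tilde\lambda^T\Delta g=-\Delta\tilde\lambda^T\Delta r+\tilde\lambda_1^T\chi_2+\tilde\lambda_2^T\chi_1\ge-\Delta\tilde\lambda^T\Delta r.$$
Since $\Delta\lambda-\Delta\tilde\lambda=\Delta r$, inequality (8) follows.

2) In coordinates, (6) is
$$\dot v=P_\Omega(v-q-2e-H)-v,\qquad\dot q=e,\qquad\dot\lambda=-r/2. \tag{14}$$
For $x=v+q$ we have $Px+s=u$ and $v-q-2e=2u-x$. Therefore $\dot x=P_\Omega(2u-x-H)-u$, which gives (4).

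3) At $\xi=(u,x-u,\lambda)$ we have $e=0$, so $\dot q=0$ and $\dot v=\dot x$. $\blacksquare$

*Proof of Lemma 3:* On the maximal interval of existence, $\dot\xi=y-\xi=-T(\xi)-\nu$, and
$$\xi(t)=\exp(-t)\,\xi(0)+\int_0^t\exp(\sigma-t)\,y(\sigma)\,d\sigma. \tag{15}$$
The regularized gap function is
$$\varphi=\tfrac12|y-\xi|^2+\delta=\tfrac12|T(\xi)|^2-\tfrac12\operatorname{dist}^2(\xi-T(\xi),K).$$
The two expressions agree because $-T(\xi)=(y-\xi)+\nu$ and the distance equals $|\nu|$.

The function $t\mapsto T(\xi(t))$ is locally Lipschitz. It has a derivative $\dot T$ almost everywhere, and monotonicity gives $\langle\dot\xi,\dot T\rangle\ge0$. The gradient of $\frac12\operatorname{dist}^2(\cdot,K)$ is $I-P_K$. Hence $\varphi$ is locally Lipschitz in $t$ and, almost everywhere,
$$\dot\varphi=\langle T(\xi),\dot T\rangle-\langle\nu,\dot\xi-\dot T\rangle=-\langle\dot\xi,\dot T\rangle-\delta\le-\delta. \tag{16}$$
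For each fixed $\zeta\in X$ we also have
$$\frac d{dt}\tfrac12|\xi-\zeta|^2=-\langle T(\xi),\xi-\zeta\rangle+\delta-\langle\nu,y-\zeta\rangle. \tag{17}$$

1) Let $\xi^*$ be an equilibrium, so that $\nu^*=-T(\xi^*)\in N_K(\xi^*)$. Define
$$E(\xi)=\varphi+\tfrac12|\xi-\xi^*|^2+\langle\nu^*,\xi-\xi^*\rangle,\qquad \Gamma=\langle T(\xi)-T(\xi^*),\xi-\xi^*\rangle\ge0.$$
Expanding with $T(\xi)=\xi-y-\nu$ gives
$$E=\tfrac12|y-\xi^*|^2+\Gamma+\langle\nu,y-\xi^*\rangle\ge\tfrac12|y-\xi^*|^2.$$
By (16), (17) and the monotonicity of $N_K$,
$$\dot E\le-\Gamma-\langle\nu-\nu^*,y-\xi^*\rangle\le-\Gamma .$$
Therefore $|y(t)-\xi^*|^2\le2E(\xi(0))$, and (15) yields
$$|\xi(t)-\xi^*|\le\max\Big\{|\xi(0)-\xi^*|,\ \sqrt{2E(\xi(0))}\Big\}.$$
This proves boundedness and global existence. It also proves stability, since $E$ is continuous and $E(\xi^*)=0$. Finally, $\int_0^\infty\Gamma\le E(\xi(0))$.

2) By (15) and convexity, $\operatorname{dist}(\xi(t),K)\le\exp(-t)\operatorname{dist}(\xi(0),K)$. Since $\nu\in N_K(y)$, we have $\langle\nu,\zeta-y\rangle\le|\nu|\operatorname{dist}(\zeta,K)$ for every $\zeta\in X$. With $M=\operatorname{dist}(\xi(0),K)\sup_t|\nu(t)|$, it follows that
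$$\langle\nu(t),\xi(t')-\xi(t)\rangle\le\delta(t)+M\exp(-t')\qquad\forall t,t'\ge0. \tag{18}$$
Taking $t'=t$ gives $\beta\ge0$. Now $\Phi=\varphi+M\exp(-t)\ge0$, and (16) gives $\dot\Phi\le-\beta$. So $\Phi$ is nonincreasing and $\int_0^\infty\beta\le\Phi(0)$.

3) Use the monotonicity of $T$, and apply (18) to the times $t+\sigma$ and $t'+\sigma$ in both orders. This gives
$$\frac d{d\sigma}\tfrac12|\xi(t'+\sigma)-\xi(t+\sigma)|^2\le\beta(t+\sigma)+\beta(t'+\sigma).$$
Integration yields (9). $\blacksquare$

*Proof of Lemma 4:* Step 1 adapts the isometry argument of [14] to inequality (9).

*Step 1: a limit curve.* By (9) and $\varepsilon(t)\to0$, for each $\tau\ge0$ the upper limit of $|\xi(t+\tau)-\xi(t)|$ as $t\to\infty$ does not exceed its lower limit. Call the limit $\psi(\tau)$.

Both $\xi$ and $\dot\xi$ are bounded. By the Arzelà–Ascoli theorem, there are $t_i\uparrow\infty$ such that $\xi(t_i+\cdot)$ converges locally uniformly on $\mathbb R$ to a bounded continuous curve $\eta_0$. It satisfies $|\eta_0(t')-\eta_0(t)|=\psi(|t'-t|)$.

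For each real $\tau$, the map $\eta_0(t)\mapsto\eta_0(t+\tau)$ is thus a well-defined isometry of $\eta_0(\mathbb R)$ onto itself. It extends uniquely to an affine isometry $U_\tau$ of the affine hull of $\eta_0(\mathbb R)$. By uniqueness, $U_{\tau+\tau'}=U_\tau U_{\tau'}$. The group is continuous in $\tau$, since $U_\tau$ is determined by the images of finitely many points of the curve.

The smallest ball in the affine hull that contains $\eta_0(\mathbb R)$ is unique, so every $U_\tau$ fixes its center $\xi_c$. A continuous one-parameter orthogonal group has a skew generator. Extending this generator by zero to a skew operator $S$ on $X$, we obtain
$$\eta_0(t)=\xi_c+\exp(tS)\,\theta_0$$
for some $\theta_0\in X$.

*Step 2: the phase.* In (9), take $t=t_i$ and $t'=t_j$, and let $j\to\infty$. Then
$$\sup_{\sigma\ge0}|\xi(t_i+\sigma)-\eta_0(\sigma)|\le\epsilon_i:=\big(|\xi(t_i)-\eta_0(0)|^2+\varepsilon(t_i)\big)^{1/2}\to0.$$
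The vectors $\theta_i=\exp(-t_iS)\theta_0$ have equal norms, so a subsequence converges to some $\theta$. Put $\eta(t)=\xi_c+\exp(tS)\theta$. For $t\ge t_i$,
$$|\xi(t)-\eta(t)|\le\epsilon_i+|\theta_i-\theta|.$$
Hence $\xi(t)-\eta(t)\to0$.

Decompose $\theta$ along the eigenspaces of the symmetric operator $S^2$ as $\theta=\mathbf a_0+\sum_{j=1}^k\mathbf a_j$. Here $S\mathbf a_0=0$, while for $j\ge1$ we have $\mathbf a_j\ne0$ and $S^2\mathbf a_j=-\omega_j^2\mathbf a_j$ with distinct $\omega_j>0$. Setting $\xi^*=\xi_c+\mathbf a_0$ and $\mathbf b_j=S\mathbf a_j/\omega_j$ gives (10), with the stated orthogonality and norms. Also $\dot\eta=S(\eta-\xi^*)$.

*Step 3: part 1).* By compactness of the orthogonal group, there are $\tau_i\to\infty$ with $\exp(\tau_iS)\to I$. Then $\xi(\tau_i+\cdot)\to\eta$ locally uniformly. So $\eta$ solves (6), and each $\eta(t)$ is a cluster point of $\xi$. Since $\operatorname{dist}(\xi(t),K)\to0$, we get $\eta(t)\in K$.

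A continuous function on $X$ is uniformly continuous in $t$ along the bounded Lipschitz curve $\xi$. If it is absolutely integrable along $\xi$, it therefore tends to zero, and so it vanishes along $\eta$.

*Step 4: the center and part 2).* By Lemma 3.2), $\delta$ is absolutely integrable along $\xi$. So $\delta=0$ along $\eta$. Along $\eta$ we thus have, for all $\zeta\in K$,
$$\langle\nu,\zeta-\eta\rangle=\langle\nu,\zeta-y\rangle+\delta\le0,\qquad\text{where }\nu=-T(\eta)-S(\eta-\xi^*).$$
Hence $\eta(\mathbb R)$ lies in
$$Z=\{\zeta\in K\mid -T(\zeta)-S(\zeta-\xi^*)\in N_K(\zeta)\}.$$
This is the solution set of a variational inequality with a continuous monotone mapping on a closed convex set. Such a set is closed and convex [18, Sec. 2.3].

The mean value $\xi^*$ of $\eta$ therefore lies in $Z$, which says that $\xi^*$ is an equilibrium. If $k\ge1$ and $\sigma^2+\tau^2\le1/4$, the weight $1+2\sigma\cos\omega_1t+2\tau\sin\omega_1t$ is nonnegative and has mean value 1. The corresponding weighted mean of $\eta$ is $\xi^*+\sigma\mathbf a_1+\tau\mathbf b_1$, so this point also lies in $Z$. Since $S\mathbf a_1=\omega_1\mathbf b_1$ and $S\mathbf b_1=-\omega_1\mathbf a_1$, this is (11). $\blacksquare$

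*Proof of Theorem 1:* 1) By Assumption 3) and Lemmas 1 and 2, system (6)–(7) has an equilibrium, so Lemmas 3 and 4 apply to it. Given $z(0)$, start (6) at $\xi(0)=(u(0),x(0)-u(0),\lambda(0))$. The right-hand side of (4) is locally Lipschitz, so $(v+q,\lambda)$ is the unique trajectory from $z(0)$. The maps $z(0)\mapsto\xi(0)$ and $\xi\mapsto z$ are affine and send equilibria to equilibria. The claim now follows from Lemma 3.1).

2) At an equilibrium of (14), $e=0$ and $r=0$. Thus (8) and Lemma 3.1) give, for the output $u^*$ of any equilibrium,
$$\int_0^\infty\Big\{(u-u^*)^T[F(u)-F(u^*)]+\|e\|^2+\|r\|^2\Big\}\,dt<\infty. \tag{19}$$
Let $\eta$ and $\xi^*=(u^*,q^*,\lambda^*)$ be given by Lemma 4. By (19) and Lemma 4.1), $e=0$ and $r=0$ along $\eta$. By (14), the last two components of $\eta$ are then constant. Its first component lies in $\Omega\cap\mathcal D$ and satisfies $g\ge r=0$, so it lies in $C$.

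By the linear independence of the trigonometric functions in (10), we have $\mathbf a_j=(a_j,0,0)$ and $\mathbf b_j=(b_j,0,0)$ with $a_j,b_j\in\ker D$. Orthogonality gives $2k\le n-p$. With $x^*=u^*+q^*$, relation (12) follows from $\xi-\eta\to0$.

Suppose that $k\ge1$. Put $a=a_1/\|a_1\|$, $b=b_1/\|a_1\|$, $c=u^*$ and $R=\|a_1\|/2$. For $u$ in the corresponding disc, Lemma 4.2) applies to $\zeta=(u,q^*,\lambda^*)$. At this point $e=0$ and $N_K(\zeta)=N_\Omega(u)\times\{0\}\times\{0\}$.

The last component of (11) gives $\lambda^*=[\lambda^*-g(u)]^+$. So $u\in C$, $\lambda^*\ge0$ and $g(u)^T\lambda^*=0$. The first component gives
$$-P[\alpha F(u)-g'(u)\lambda^*]-q^*-\omega_1J(u-c)\in N_\Omega(u).$$
Dividing by $\alpha$ and using $PJ=J$, we see that the disc is a vortex with $(\omega,\ell,w)=(\omega_1,\lambda^*,q^*)/\alpha$.

3) This follows from (12) and Lemma 1, because $h$ has mean value zero. $\blacksquare$

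*Proof of Theorem 2:* Theorem 1 shows that 3) implies 2), and 2) clearly implies 1). It remains to construct the periodic orbits from a vortex, which also shows that 1) implies 3).

Fix $\alpha>0$ and $0<\epsilon<R/\sqrt{1+\alpha^2\omega^2}$. Put
$$u(t)=c+\epsilon(a\cos\alpha\omega t+b\sin\alpha\omega t),\qquad x=u+\alpha w,\qquad\lambda=\alpha\ell.$$
Then $Px+s=u$ and $\dot x=\dot u=\alpha\omega J(u-c)$. Complementarity gives $\tilde\lambda=\lambda$, so the second equation of (4) holds.

Multiplying the inclusion in (3) by $\alpha$ gives
$$\nu_0:=-H-\dot u-\alpha w\in N_\Omega(u).$$
The point $u$ is relatively interior to $\mathcal V\subseteq\Omega$, so $\nu_0$ is orthogonal to $a$ and $b$, and hence to $\dot u$. By the choice of $\epsilon$, $u+\dot u\in\mathcal V$. Therefore $\nu_0\in N_\Omega(u+\dot u)$, and
$$P_\Omega(2u-x-H)=P_\Omega(u+\dot u+\nu_0)=u+\dot x.$$
This is the first equation of (4). As $\epsilon\to0$, these orbits shrink to the equilibrium $(c+\alpha w,\alpha\ell)$. $\blacksquare$

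*Proof of Corollary 1:* Suppose that $\mathcal V$ is a vortex. We show that all three conditions fail. By Lemma 1,
$$(\hat u-u)^T[F(u)+\omega J(u-c)]\ge0\qquad\forall u\in\mathcal V,\ \hat u\in C. \tag{20}$$
A relatively interior point $u$ of $\mathcal V$ is a convex combination of $c$ and a point of $\mathcal V$, with positive weight on $c$. Hence $L(c)\subseteq L(u)$. Since $a,b\in L(c)$, (20) gives
$$\Pi_cF(u)=-\omega J(u-c)\qquad\forall u\in\operatorname{ri}\mathcal V. \tag{21}$$
Fix such a point $u\ne c$.

1) By (21), $(u-c)^TP[F(u)-F(c)]=0$ while $\Pi_c[F(u)-F(c)]\neq0$. Since $\Pi_cP=\Pi_c$, the mapping $PF$ is not monotone plus on $C$.

2) A solution in $\operatorname{ri}\mathcal V$ must have $F$ orthogonal to $a$ and $b$. By (21), $u$ is therefore not a solution. For any solution $u^\circ$ and any $\tilde u\in\mathcal V$, monotonicity and (20) give
$$0\le(\tilde u-u^\circ)^TF(\tilde u)\le\omega(u^\circ-c)^TJ(\tilde u-c).$$
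The last expression is odd in $\tilde u-c$ and nonnegative on $\mathcal V$, so it is zero. Hence $(u-u^\circ)^TF(u)=0$, and condition 2) fails.

3) The center $c$ is a solution with $\dim L(c)\ge2$. If $F$ is differentiable at $c$, differentiating (21) gives $\Pi_c\nabla F(c)\Pi_c(a+\mathrm ib)=\mathrm i\omega(a+\mathrm ib)$.

The final assertion follows from convergence and Theorem 1.1). $\blacksquare$

*Proof of Theorem 3:* We use the lifted trajectory from the proof of Theorem 1.

1) Let $\zeta=(\hat u,0,0)\in K$. Then
$$\langle T(\xi),\xi-\zeta\rangle=\alpha(u-\hat u)^TF(u)+(\hat u-u)^Tg'(u)\tilde\lambda+2\|e\|^2+r^T\lambda.$$
By concavity and $g(\hat u)\ge0$, the second term is at least $-\tilde\lambda^Tg(u)=-\tilde\lambda^Tr$. Since $r^T(\lambda-\tilde\lambda)\ge0$ and $F$ is monotone,
$$\langle T(\xi),\xi-\zeta\rangle\ge\alpha(u-\hat u)^TF(\hat u).$$
Integrating (17) and using $\langle\nu,y-\zeta\rangle\ge0$, we obtain
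$$\alpha t\,(\bar u(t)-\hat u)^TF(\hat u)\le\tfrac12|\xi(0)-\zeta|^2+\int_0^\infty\beta.$$
This is the first estimate.

Next, $u+\dot x\in\Omega$ and $g(u)\ge r=-2\dot\lambda$. Averaging, with the convexity of $\Omega$ and the concavity of $g$, gives
$$\bar u(t)+\frac{x(t)-x(0)}t\in\Omega,\qquad g(\bar u(t))\ge-\frac{2[\lambda(t)-\lambda(0)]}t.$$
The other two estimates follow because $z$ is bounded.

2) Let $W_0=q^Te+\|e\|^2+\frac12(\|\tilde\lambda\|^2-\|\lambda\|^2)$. By (14),
$$\dot W_0=\|e\|^2+(q+2e)^T\dot e+\tfrac12\|r\|^2-\dot u^Tg'(u)\tilde\lambda.$$
Since $\dot v=\dot u+\dot e$, this and (7) give
$$\langle T(\xi),\dot\xi\rangle=\alpha\dot u^TF(u)+\dot W_0-2\|e\|^2-\|r\|^2.$$
Put $\Lambda=P[F_0(u)-F_0(u^*)]$ and $W=W_0+\alpha f(u)+\alpha u^TF_0(u^*)$. From $|\dot\xi|^2=-\langle T(\xi),\dot\xi\rangle-\delta$ we get
$$|\dot\xi|^2=-\dot W-\alpha\dot u^T\Lambda+2\|e\|^2+\|r\|^2-\delta.$$
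Because $\|\dot u\|\le|\dot\xi|$, it follows that
$$\tfrac12|\dot\xi|^2\le-\dot W+\tfrac12\alpha^2\|\Lambda\|^2+2\|e\|^2+\|r\|^2+|\delta|. \tag{22}$$

Let $\gamma$ be a cocoercivity modulus of $PF_0$ on a bounded set containing $u^*$ and the output trajectory. Since $f$ is convex on $\mathcal D$,
$$\gamma\|\Lambda\|^2\le(u-u^*)^T[F(u)-F(u^*)].$$
The function $W$ is bounded, and the other terms on the right of (22) are integrable by (19) and Lemma 3.2). Hence $|\dot\xi|^2$ is integrable.

The nonincreasing function $\Phi$ is therefore integrable too, so
$$t|\dot\xi(t)|^2\le2t\,\Phi(t)\le4\int_{t/2}^t\Phi\to0.$$
Since $\|\dot z\|\le\sqrt2\,|\dot\xi|$, the rate follows.

Finally, Lemma 4.1) applied to the function $|y-\xi|^2$ shows that $\dot\eta=0$. Hence $z(t)$ converges to an equilibrium. $\blacksquare$
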